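\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\J{\mathsf{J}}
\newcommand\PJ{\mathsf{PJ}}
\newcommand\CS{\mathsf{CS}}
\newcommand\Cl{\mathsf{Cl}}
\newcommand\Bel{\mathsf{Bel}}
\newcommand\NP{\mathit{NP}}
\newcommand\NEXP{\mathit{NEXP}}
\newcommand\word{\mathsf{word}}
\newcommand\pre{\mathsf{pre}}
\newcommand\clash{\mathsf{clash}}
\newcommand\acc{\mathsf{acc}}
\newcommand\sees{\rightsquigarrow}
\newcommand\eps{\varepsilon}
\newcommand\code[1]{\ulcorner #1\urcorner}
\newcommand\vy{\boldsymbol{y}}

\title{The Complexity of Justification Logic\\ with Probable Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic $\PJ$ adds non-iterated probability operators to the justification logic $\J$, and is known to be no harder than $\J$. We extend $\PJ$ by requiring that every instance of consistency, factivity and positive introspection holds with probability at least $d$, $f$ and $i$ respectively. We determine the complexity of derivability for all rational $d,f,i\in[0,1]$ and every constant specification for $\J$ that is schematic, axiomatically appropriate and decidable in polynomial time. If $0<i<1$, derivability is $\Pi^0_2$-complete, so the theorems are not recursively enumerable. If $i=0$ and $0<f<1$, it is $\NEXP$-complete. In all other cases it is $\Pi^p_2$-complete. Correspondingly, satisfiable formulas may need infinite models, may need exponentially large models, or always have models with quadratically many worlds.
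\end{abstract}

\section{Introduction}

In justification logic a belief comes with a reason. Where modal logic writes $\Box\alpha$, justification logic writes $t:\alpha$, which is read as
\begin{center}
$t$ is evidence for $\alpha$.
\end{center}
The basic logic $\J$ assumes only that pieces of evidence can be combined. The logics $\mathsf{JD}$, $\mathsf{JT}$, $\mathsf{J4}$, $\mathsf{JD4}$ and Artemov's Logic of Proofs~\cite{Art01} add some of three further principles: evidence is \emph{consistent} ($\lnot t:\bot$), \emph{factive} ($t:\alpha\to\alpha$) and \emph{introspective} ($t:\alpha\to{!t}:t:\alpha$). Under the usual assumptions on the constant specification, derivability in all six logics is $\Pi^p_2$-complete~\cite{Kuz00,Kuz08,Mil07,BK12,Ach14,Ach15}.

Evidence that is less than certain calls for probabilities. Building on the probabilistic logics of~\cite{Nil86,FHM90,ORM09}, Kokkinis, Maksimovi\'c, Ognjanovi\'c and Studer~\cite{KMOS15} introduced the logic $\PJ$, in which $P_{\ge s}\alpha$ says that the justification formula $\alpha$ has probability at least $s$. Its purpose is to distinguish sources of information that deserve different amounts of trust. (Milnikel~\cite{Mil14} takes another route and attaches degrees to the justifications themselves.) Kokkinis~\cite{Kok16} proved a small model property for $\PJ$ and deduced that derivability is still $\Pi^p_2$-complete. With iterated probability operators it becomes $\mathit{PSPACE}$-complete~\cite{Kok18}.

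A formula of $\PJ$, however, speaks about finitely many claims, whereas reliability concerns everything that the evidence might support. It is expressed by a scheme:
\begin{center}
$P_{\ge 0.9}(t:\alpha\to\alpha)$ for all $t$ and $\alpha$.
\end{center}
An agent who satisfies this scheme may well have false beliefs, but on any given matter the chance that she is misled is at most $10\%$. Consistency and introspection can be weakened in the same way. Let $\PJ(d,f,i)$ be the extension of $\PJ$ in which the three principles hold with probability at least $d$, $f$ and $i$. These logics fill a cube. Its corner $(0,0,0)$ is $\PJ$, and at every corner each principle is either absent or certain. We ask whether probability still comes at no cost away from the corners, and we answer this at every rational point.

\begin{theorem}\label{thm:main}
Fix a constant specification for $\J$ that is schematic, axiomatically appropriate and decidable in polynomial time, and fix rational $d,f,i\in[0,1]$. Let $n$ denote the length of a formula.
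\begin{enumerate}[label=(\arabic*)]
\item If $i=1$, or if $i=0$ and $f\in\{0,1\}$, then derivability in $\PJ(d,f,i)$ is $\Pi^p_2$-complete. Every satisfiable formula has a model with $O(n^2)$ worlds.
\item If $i=0$ and $0<f<1$, then derivability is $\NEXP$-complete. Every satisfiable formula has a model with at most $2^n$ worlds, and some need $2^{n^{\Omega(1)}}$ worlds.
\item If $0<i<1$, then derivability is $\Pi^0_2$-complete. Some satisfiable formulas have no finite model.
\end{enumerate}
\end{theorem}

So lowering the probability of introspection from $1$ to $0.99$ moves derivability from the second level of the polynomial hierarchy to the second level of the arithmetical hierarchy. No effective finitary system can then replace the infinitary rule of $\PJ$. For comparison, Achilleos~\cite{Ach15} obtains $\NEXP$-complete \emph{satisfiability} from interactions between several agents, and Kuznets~\cite{Kuz08} obtains undecidability from a specially built constant specification. Theorem~\ref{thm:main} has a single agent and covers the total constant specification.

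For $i\in\{0,1\}$ we show that probable factivity is a property of a finite graph: every independent set has probability at most $1-f$. Without introspection the graph can encode succinct colouring problems, which gives (2). With certain introspection it is transitive, and Dilworth's theorem restores small models. For $0<i<1$ the probabilities of the agent's lapses can store infinitely many real numbers and impose linear constraints on them. This is enough to simulate probabilistic automata. The use of atoms and of sparse solutions of linear systems comes from~\cite{FHM90,Kok16}, and the treatment of least evaluations from~\cite{Kuz00,Kru06}.

Section~\ref{sec:logics} defines the logics. Section~\ref{sec:smp} describes their models for $i\in\{0,1\}$, and Section~\ref{sec:compl} derives parts (1) and (2) of Theorem~\ref{thm:main}. Part (3) is proved in Section~\ref{sec:undec}. Section~\ref{sec:concl} contains some closing remarks.

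\section{The logics $\J$, $\PJ$ and $\PJ(d,f,i)$}\label{sec:logics}

\emph{Terms} and \emph{justification formulas} are given by
\[
t::=c\mid x\mid (t\cdot t)\mid (t+t)\mid{!t},\qquad
\alpha::=p\mid\lnot\alpha\mid\alpha\land\alpha\mid t:\alpha,
\]
where $c$ is a constant, $x$ a variable and $p$ an atomic proposition. The other connectives are abbreviations, $\bot$ is a fixed contradiction, and $\top$ is $\lnot\bot$. The operation $\cdot$ associates to the left. A formula $t:\alpha$ is an \emph{assertion}. The axiom schemes of $\J$ are in Figure~\ref{fig:J}.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c l|}\hline
$(\mathsf P)$ & finitely many schemes for classical propositional logic\\
$(\mathsf J)$ & $u:(\alpha\to\beta)\to(v:\alpha\to u\cdot v:\beta)$\\
$(+)$ & $(u:\alpha\lor v:\alpha)\to u+v:\alpha$\\\hline
\end{tabular}
\caption{Axiom schemes of $\J$}\label{fig:J}
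\end{figure}

A \emph{constant specification} $\CS$ is a set of pairs $(c,\alpha)$ where $\alpha$ is an axiom of $\J$; we say that $c$ justifies $\alpha$. Throughout the paper we fix a $\CS$ that is decidable in polynomial time and is
\begin{description}[topsep=0.3em,itemsep=0pt]
\item[axiomatically appropriate:] every axiom is justified by some constant;
\item[schematic:] the axioms justified by any one constant are all the instances of some set of axiom schemes.
\end{description}

\begin{definition}[Evaluation]\label{def:eval}
An \emph{evaluation} $*$ gives a truth value to each atomic proposition and a set $t^*$ of formulas to each term $t$, such that:
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0pt]
\item if $\alpha\to\beta\in u^*$ and $\alpha\in v^*$, then $\beta\in(u\cdot v)^*$;
\item $u^*\cup v^*\subseteq(u+v)^*$;
\item if $(c,\alpha)\in\CS$, then $\alpha\in c^*$, $c:\alpha\in({!c})^*$, ${!c}:c:\alpha\in({!!c})^*$, and so on.
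\end{enumerate}
Truth, written $*\Vdash\alpha$, is classical for the connectives, and $*\Vdash t:\alpha$ iff $\alpha\in t^*$. A formula is \emph{valid} if it is true in all evaluations.
\end{definition}

The valid formulas are exactly those derivable by modus ponens from the axioms and from the assertions required by condition (3)~\cite{Art12}.

For a set $B$ of assertions, let $\Cl_0(B)$ be the least set of assertions that contains $B$ and satisfies conditions (1)--(3). Let $\Cl_1(B)$ be the least such set that also contains ${!t}:t:\alpha$ whenever it contains $t:\alpha$. Either set, together with any truth values for the atomic propositions, is an evaluation. The next two lemmas are standard~\cite{Art01,Kuz00,Kru06,Kuz08}. We recall the proofs because we need these particular forms.

\begin{lemma}[Internalization]\label{lem:int}
For each axiom scheme, some constant justifies all its instances. For each valid $\alpha$ there is a variable-free term $e$ such that $e:\alpha'$ is valid whenever $\alpha'$ results from $\alpha$ by substituting formulas for atomic propositions. From a tree-like propositional derivation of $\alpha$, such an $e$ without $!$ can be computed in polynomial time.
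\end{lemma}

\begin{proof}
Instantiate a scheme with distinct atomic propositions and variables. Some constant justifies this instance. Since $\CS$ is schematic, it justifies all its substitution instances too. For the remaining claims, follow a derivation of $\alpha$. Use these constants for the axioms, a term ${!}\cdots{!}c$ for an assertion from condition (3), and $\cdot$ for modus ponens.
\end{proof}

\begin{lemma}\label{lem:np}
Given finite sets $B,B'$ and an assertion $t:\alpha$, membership of $t:\alpha$ in each of $\Cl_0(B)$, $\Cl_1(B)$ and $\Cl_0(B\cup\Cl_1(B'))$ is in $\NP$.
\end{lemma}

\begin{proof}
Each closure rule passes from immediate subterms to a term. So a derivation of $t:\alpha$ is a tree with at most one node for each occurrence of a subterm in $t$. Guess this tree. At each leaf guess a given assertion, or an axiom scheme justified by the constant concerned. For the third set, allow the rule for $!$ only on subderivations whose given assertions come from $B'$. Whether formulas can be filled in is a unification problem, which is solvable in polynomial time.
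\end{proof}

\emph{Probabilistic formulas} are given by $A::=P_{\ge s}\alpha\mid\lnot A\mid A\land A$, with rational $s\in[0,1]$. We write $P_{\le s}\alpha$ for $P_{\ge1-s}\lnot\alpha$, $P_{>s}\alpha$ for $\lnot P_{\le s}\alpha$, and $P_{=s}\alpha$ for $P_{\ge s}\alpha\land P_{\le s}\alpha$. The \emph{length} of $A$ counts all its symbols, with numbers in binary.

\begin{definition}[Model]
A \emph{model} is a tuple $\langle W,H,\mu,*\rangle$, where $W$ is a non-empty set of worlds, $H$ is an algebra of subsets of $W$, $\mu$ is a finitely additive probability measure on $H$, and $*_w$ is an evaluation for each $w\in W$. Every set $[\alpha]=\{w\mid *_w\Vdash\alpha\}$ must belong to $H$. The model satisfies $P_{\ge s}\alpha$ iff $\mu[\alpha]\ge s$. The connectives are classical.
\end{definition}

The deductive system $\PJ$ has an infinitary Archimedean rule. All that we need about the system is the following theorem.

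\begin{theorem}[Strong Completeness~\cite{KMOS15}]\label{thm:compl}
For every set $T$ of probabilistic formulas, $T\vdash_{\PJ}A$ iff every model of $T$ satisfies $A$.
\end{theorem}

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l l|}\hline
probable consistency & $P_{\ge d}\,\lnot t:\bot$\\
probable factivity & $P_{\ge f}(t:\alpha\to\alpha)$\\
probable introspection & $P_{\ge i}(t:\alpha\to{!t}:t:\alpha)$\\\hline
\end{tabular}
\caption{Additional axiom schemes of $\PJ(d,f,i)$}\label{fig:new}
\end{figure}

\begin{definition}[The logic $\PJ(d,f,i)$]
Let $\Gamma(d,f,i)$ be the set of all instances of the schemes in Figure~\ref{fig:new}. A formula $A$ is \emph{derivable in $\PJ(d,f,i)$} if $\Gamma(d,f,i)\vdash_{\PJ}A$. A \emph{$(d,f,i)$-model} is a model of $\Gamma(d,f,i)$, and $A$ is \emph{satisfiable} if it holds in some $(d,f,i)$-model.
\end{definition}

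Constants continue to justify only the axioms of $\J$. By Theorem~\ref{thm:compl}, $A$ is derivable iff $\lnot A$ is not satisfiable, so from now on we argue with models. Raising a parameter can only shrink the class of models.

\section{Small Model Property}\label{sec:smp}

In this section $i\in\{0,1\}$, and $A$ is a probabilistic formula of length $n$. We replace the infinite set $\Gamma(d,f,i)$ by finitely many linear inequalities.

\begin{definition}[Atoms]
An \emph{atom} of $A$ is a conjunction that contains, either plain or negated, each atomic proposition and each assertion that is a subformula of $A$. Subformulas inside assertions count. For an atom $a$ we define:
\begin{itemize}[topsep=0.3em,itemsep=0pt]
\item $a^+$ is the set of assertions that are unnegated conjuncts of $a$.
\item $*_a$ is the evaluation that agrees with $a$ on the atomic propositions of $A$, makes the others false, and has $\Cl_i(a^+)$ as its set of true assertions. We call $a$ \emph{realizable} if $*_a\Vdash a$.
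\item $\Bel(a)=\bigcup_t t^{*_a}$. We call $a$ \emph{consistent} if $\bot\notin\Bel(a)$.
\item $\beta_a$ is the conjunction of all $\beta$ such that $t:\beta\in a^+$ for some $t$, together with all members of $a^+$ if $i=1$. The empty conjunction is $\top$.
\end{itemize}
\end{definition}

There are at most $2^n$ atoms. Every atom $b$ propositionally implies either $\beta_a$ or $\lnot\beta_a$, and in the first case we write $a\sees b$. An atom $a$ is \emph{sound} if $a\sees a$. A set $S$ of realizable atoms is \emph{independent} if there are no $a,b\in S$, equal or not, with $a\sees b$.

\begin{lemma}\label{lem:bel}
Let $a$ and $b$ be atoms.
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0pt]
\item $\Bel(a)$ contains every valid consequence of finitely many of its members. In particular it contains $\beta_a$.
\item An evaluation satisfies $\Bel(a)$ iff it satisfies $\beta_a$ and, when $i=1$, all of $\Cl_1(a^+)$.
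\item If $b$ is realizable and $a\sees b$, then $*_b$ satisfies $\Bel(a)$.
\item If $t:\alpha\in\Cl_i(a^+)$, then $\mu[a\land\lnot t:\alpha]=0$ in every $(d,f,i)$-model.
\item Realizability of atoms is in $\mathit{coNP}$, and consistency is in $\Sigma^p_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\alpha_j\in t_j^{*_a}$ and $\alpha_1\to(\cdots\to(\alpha_k\to\alpha))$ is valid, take $e$ for this formula from Lemma~\ref{lem:int}. Then $\alpha\in(e\cdot t_1\cdots t_k)^{*_a}$. Each conjunct of $\beta_a$ is in $\Bel(a)$ by definition.

(2) If $i=1$ then $\Cl_1(a^+)\subseteq\Bel(a)$, which with (1) gives one direction. For the other, show by induction on the generation of $t:\alpha\in\Cl_i(a^+)$ that $\alpha$ is true. Members of $a^+$ give conjuncts of $\beta_a$, and condition (3) of Definition~\ref{def:eval} gives valid formulas. The rules for $\cdot$ and $+$ preserve truth. The rule for $!$ is present only if $i=1$, and then $\alpha$ is a member of $\Cl_1(a^+)$.

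(3) We have $*_b\Vdash\beta_a$. If $i=1$, then $a^+\subseteq b^+$, so $\Cl_1(a^+)\subseteq\Cl_1(b^+)$. Apply (2).

(4) The assertion follows from $a$ and finitely many instances of introspection. If $i=0$ none are needed, and if $i=1$ each has probability $1$.

(5) An atom $a$ is realizable iff no assertion negated in $a$ belongs to $\Cl_i(a^+)$. This is in $\mathit{coNP}$ by Lemma~\ref{lem:np}. Evaluations are the propositional models of a set of clauses, so they enjoy compactness. Hence, by (1), $a$ is consistent iff some evaluation satisfies $\Bel(a)$. By (2), this holds iff there is an atom $b$ with $a\sees b$ such that no assertion negated in $b$ belongs to $\Cl_0(b^+)$, when $i=0$, or to $\Cl_0(b^+\cup\Cl_1(a^+))$, when $i=1$. Guess $b$ and use Lemma~\ref{lem:np}.
\end{proof}

A model \emph{induces} the probability vector $\vy$ with $y_a=\mu[a]$. Whether the model satisfies $A$ depends only on $\vy$, and if it does we say that $\vy$ satisfies $A$. We write $\vy(S)=\sum_{a\in S}y_a$.

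\begin{theorem}[Correspondence]\label{thm:corr}
Let $i\in\{0,1\}$. A probability vector $\vy$ on the atoms of $A$ is induced by a $(d,f,i)$-model iff:
\begin{enumerate}[label=(C\arabic*),topsep=0.3em,itemsep=0pt,leftmargin=3em]
\item every atom in the support of $\vy$ is realizable;
\item the inconsistent atoms have total weight at most $1-d$;
\item $\vy(S)\le1-f$ for every independent set $S$.
\end{enumerate}
In that case there is such a model whose worlds are the atoms in the support of~$\vy$.
\end{theorem}

\begin{proof}
$(\Longrightarrow)$ Condition (C1) follows from Lemma~\ref{lem:bel}(4).

Suppose that a formula $\alpha$ belongs to $\Bel(a)$ for every $a$ in a non-empty set $S$. Choose terms $t_a$ with $\alpha\in t_a^{*_a}$, and let $t$ be their sum. By Lemma~\ref{lem:bel}(4), $t:\alpha$ holds at almost every world whose atom is in $S$.

Taking $\alpha=\bot$, with $S$ the set of inconsistent atoms, gives (C2). For (C3), let $S$ be independent and take $\alpha=\bigvee_{a\in S}\beta_a$. By Lemma~\ref{lem:bel}(1), $\alpha\in\Bel(a)$ for every $a\in S$. By independence, every atom of $S$ implies $\lnot\alpha$. Hence
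\[
\vy(S)\le\mu[t:\alpha\land\lnot\alpha]\le1-f.
\]

$(\Longleftarrow)$ Give each atom $a$ in the support the weight $y_a$ and the evaluation $*_a$, and let every set be measurable. By (C1) this model induces $\vy$. If $i=1$, introspection holds at every world. The formula $t:\bot$ holds only at inconsistent atoms, so (C2) gives probable consistency. Finally let $S=[t:\alpha\land\lnot\alpha]$. If $a,b\in S$ and $a\sees b$, then $*_b\Vdash\alpha$ by Lemma~\ref{lem:bel}(3), a contradiction. So $S$ is independent, and (C3) gives probable factivity.
\end{proof}

Thus $2^n$ worlds always suffice. To do better we need a short certificate for (C3). A \emph{block} is a set of realizable atoms of one of two kinds:
\begin{itemize}[topsep=0.3em,itemsep=0pt]
\item a single sound atom, which has \emph{cost} $0$;
\item a non-empty set of at most $n+1$ unsound atoms, any two distinct members of which are related by $\sees$ in some direction; this has cost $1$.
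\end{itemize}
A family of blocks $C$ with weights $\lambda_C\ge0$ has the vector $\sum_C\lambda_C\mathbf 1_C$ and the cost $\sum_C\lambda_C\,\mathrm{cost}(C)$.

We use two classical results. By Dilworth's theorem~\cite{Dil50}, a finite partial order whose antichains have at most $k$ elements can be partitioned into at most $k$ chains. And if a system of $k$ linear equations has a non-negative solution, it has one with at most $k$ positive entries~\cite[p.~145]{Chv83}.

\begin{theorem}[Small Model Property]\label{thm:smp}
Suppose that $i=1$, or that $i=0$ and $f\in\{0,1\}$. Then $A$ is satisfiable iff there is a weighted family of at most $n+3$ blocks, of cost at most $1-f$, whose vector is a probability vector satisfying $A$ and (C2). In that case $A$ has a $(d,f,i)$-model with at most $(n+1)(n+3)$ worlds.
\end{theorem}

\begin{proof}
An independent set misses the blocks of cost $0$ and meets every other block at most once. So the vector of such a family satisfies (C1)--(C3), and Theorem~\ref{thm:corr} gives the model.

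Conversely, let $\vy$ be induced by a $(d,f,i)$-model of $A$. We first write $\vy$ as the vector of a family of cost at most $1-f$.

If $i=0$, use singletons. For $f=0$ the cost is at most $1$. For $f=1$ it is $0$, since an unsound realizable atom forms an independent set and so has weight $0$.

Let $i=1$. If $a\sees b$ then $a^+\subseteq b^+$, so $\beta_b$ implies $\beta_a$. Hence $\sees$ is transitive, and it is a strict partial order on the set $U$ of unsound realizable atoms. If $a\sees b$ and $b\in U$, then $a^+\ne b^+$, for otherwise $b\sees b$. So a chain in $U$ has at most $n+1$ elements and is a block. The independent sets are the antichains of $U$.

Consider the polytope of non-negative vectors on $U$ that give every antichain weight at most $1-f$. Let $\boldsymbol v$ be a rational point of it, with common denominator $N$. Replace each $a\in U$ by $Nv_a$ incomparable copies. By Dilworth's theorem the resulting order splits into at most $N(1-f)$ chains. Giving each chain the weight $1/N$ represents $\boldsymbol v$ at cost at most $1-f$. The vertices of the polytope are rational, so by convexity all its points have such a representation. Apply this to the restriction of $\vy$ to $U$, and add the sound atoms as singletons.

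Now regard the weights of the blocks as unknowns. Write equations that fix the present values of the total mass of the vector, its mass on inconsistent atoms, the cost, and the probability of each $\alpha$ such that some $P_{\ge s}\alpha$ occurs in $A$. These are at most $n+3$ linear equations. A non-negative solution with at most $n+3$ positive entries is the required family.
\end{proof}

\section{Complexity}\label{sec:compl}

We begin with the upper bounds. Recall that the feasibility of a finite system of strict and non-strict rational linear inequalities is decidable in polynomial time.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:smp}, derivability is in $\Pi^p_2$. For $i=0$ and arbitrary $d,f$, it is in $\NEXP$.
\end{theorem}

\begin{proof}
A \emph{case} of $A$ is an assignment of truth values to its subformulas $P_{\ge s}\alpha$ that makes $A$ true. Each case is a system of linear inequalities in $\vy$.

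\smallskip\noindent\textbf{First Algorithm:}
We verify satisfiability. Guess a case of $A$, at most $n+3$ blocks, and a marking of some of their atoms. Check that the blocks are indeed blocks and that the marked atoms are consistent. Then test whether there are weights of cost at most $1-f$ whose vector is a probability vector, satisfies the case, and gives the unmarked atoms weight at most $1-d$. This is correct by Theorem~\ref{thm:smp}.

\smallskip\noindent\textbf{Second Algorithm:}
We verify unsatisfiability. List the $N\le2^n$ atoms, and compute $\sees$, realizability and consistency. For a given case, the probability vectors that satisfy the case, (C1) and (C2) form a convex set $K\subseteq\mathbb R^N$. By Theorem~\ref{thm:corr}, $A$ is unsatisfiable iff, for every case, $K$ misses the intersection of the half-spaces (C3). Helly's theorem says that a finite family of convex sets in $\mathbb R^N$ with empty intersection has a subfamily of at most $N+1$ sets with empty intersection. So for each case guess at most $N+1$ independent sets, and check that no point of $K$ satisfies their inequalities.

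\smallskip\noindent\textbf{Complexity Evaluation:}
By Lemma~\ref{lem:bel}(5), the first algorithm runs in nondeterministic polynomial time with an $\NP$-oracle. The second guesses exponentially many bits and solves exponentially many linear systems of exponential size. Applying the algorithms to negated formulas gives the two bounds.
\end{proof}

The next lemma adapts a reduction of Achilleos~\cite{Ach15}. We include it because our constants do not justify the additional axioms.

\begin{lemma}\label{lem:pi2}
Derivability in $\PJ(d,f,i)$ is $\Pi^p_2$-hard for all $d,f,i$.
\end{lemma}

\begin{proof}
Let $\psi$ be a 3-CNF whose variables $v_1,\dots,v_n$ are divided into existential and universal ones. It is $\Sigma^p_2$-complete to decide whether some assignment to the existential variables has no extension that satisfies $\psi$. Take an atomic proposition $p_l$ for each literal $l$. Let $\Psi=C_1\land\dots\land C_m$ be $\psi$ with every $l$ replaced by $p_l$.

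Let $q,q_1,\dots,q_n$ be new, and put $Q=q_1\land\dots\land q_n$. If $p_l$ occurs in $C_j$ and $l$ is a literal of $v_k$, then $Q[p_l/q_k]\to C_j$ is a tautology. Let $e_j$ be the sum of the terms that Lemma~\ref{lem:int} gives for these tautologies. Let $e$ and $e'$ be the terms for
\[
(q\to C_1)\to\cdots\to(q\to C_m)\to(q\to\Psi)
\quad\text{and}\quad q_1\to\cdots\to q_n\to Q .
\]
Tree-like derivations of all these formulas can be written in polynomial time. Put $u=(e\cdot e_1\cdots e_m)\cdot(e'\cdot x_1\cdots x_n)$. If $l_1,\dots,l_n$ is an assignment that satisfies $\psi$, then $\bigwedge_k x_k:p_{l_k}\to u:\Psi$ is valid. Let
\[
\alpha=\lnot u:\Psi\ \land\!\!\bigwedge_{v_k\text{ existential}}\!\!(x_k:p_{v_k}\lor x_k:p_{\lnot v_k})\ \land\!\!\bigwedge_{v_k\text{ universal}}\!\!(x_k:p_{v_k}\land x_k:p_{\lnot v_k}).
\]
If $P_{\ge1}\alpha$ is satisfiable, an evaluation satisfying $\alpha$ yields an existential assignment with no satisfying extension.

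Conversely, take such an assignment. Let $B$ consist of the assertions $x_k:p_l$, where $l$ is the chosen literal of an existential $v_k$ or either literal of a universal $v_k$. Consider $\Cl_1(B)$ with all atomic propositions true. By induction every justified formula is true, so this evaluation is a one-world $(1,1,1)$-model. Suppose that $u:\Psi\in\Cl_1(B)$. The term $u$ has no $!$ and contains each $x_k$ once. Hence $\Psi$ follows by modus ponens from axioms and from at most one $p_{l_k}$ for each $k$, with $x_k:p_{l_k}\in B$. Then $\Psi$ is true when only these $p_{l_k}$ are true, which gives a satisfying extension. This is a contradiction, so the model satisfies $P_{\ge1}\alpha$.
\end{proof}

For the $\NEXP$ lower bound we make $\sees$ follow a prescribed graph. A \emph{succinct digraph} $G$ consists of a circuit recognizing a vertex set $V\subseteq\{0,1\}^m$ and circuits computing functions $s_1,\dots,s_4:V\to V$ without fixed points. Its arcs lead from $v$ to each $s_k(v)$. A distribution on $V$ is \emph{$r$-spread} if every set of vertices that spans no arc has probability at most $r$.

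\begin{lemma}\label{lem:graph}
Let $0<f<1$. From a succinct digraph $G$ and a rational $r\in[0,1]$ one can compute in polynomial time a formula $A_{G,r}$, containing atomic propositions $p_V,p_1,\dots,p_m$, with the following property. The distributions of $(p_1,\dots,p_m)$ conditional on $p_V$, in the $(d,f,0)$-models of $A_{G,r}$, are exactly the $r$-spread distributions on $V$.
\end{lemma}

\begin{proof}
Call the value of $(p_1,\dots,p_m)$ the \emph{name} of a world. Using additional atomic propositions for the gates, write a propositional formula $\theta$ which says that the name is a vertex $v$ and that $(p^k_1,\dots,p^k_m)$ is $s_k(v)$ for $k=1,\dots,4$. Let $x$ be a variable. Let $\chi$ be the conjunction of $x:p_V$ and of the $16m^4$ formulas
\[
\Big(\bigwedge_{k=1}^4\pm_k\,p^k_{j_k}\Big)\to x:\Big(\bigvee_{k=1}^4\pm_k\,p_{j_k}\Big),
\]
one for each choice of positions $j_k$ and signs $\pm_k$. By distributivity, the clauses that $\theta\land\chi$ forces $x$ to justify at a world with name $v$ together say that the name is one of $s_1(v),\dots,s_4(v)$.

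Put $\eps=1-f$, $\lambda=\min(\eps,1-\eps)$ and $\eta=\eps-\lambda r$. Then $\lambda>0$, $\eta\ge0$ and $\lambda+\eta\le1$. With new atomic propositions $p_E$ and $p_O$, let $A_{G,r}$ be
\[
P_{=\lambda}\,p_V\land P_{=\eta}\,p_E\land
P_{\ge1}\big(\lnot p_O\land\lnot(p_V\land p_E)\land(p_E\to x:p_O)\land(p_V\to\theta\land\chi)\big).
\]

Take a $(d,f,0)$-model of $A_{G,r}$ and consider only its atoms of positive weight. An atom containing $p_E$ has no $\sees$-successor among them, since they all contain $\lnot p_O$. If $a$ contains $p_V$ and $a\sees b$, then $b$ contains $p_V$, and an arc leads from the name of $a$ to the name of $b$. Let $I\subseteq V$ span no arc and have conditional probability $r'$. The atoms containing $p_E$, together with the atoms containing $p_V$ whose name is in $I$, form an independent set. By (C3), $\eta+\lambda r'\le\eps$, that is, $r'\le r$.

Conversely, let $\nu$ be $r$-spread. For $v\in V$ let $a_v$ be an atom with name $v$ that satisfies $p_V\land\lnot p_E\land\lnot p_O\land\theta\land\chi$ and has no unnegated assertions beyond those required by $\chi$. Give it weight $\lambda\nu(v)$. Give weight $\eta$ to the atom whose only unnegated conjuncts are $p_E$ and $x:p_O$. Give the remaining weight to the atom with all conjuncts negated, which is sound. This vector satisfies $A_{G,r}$.

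These atoms are realizable, because the only term involved is a variable. They are consistent by Lemma~\ref{lem:bel}(2), because each $\beta_a$ is true in some evaluation. Moreover $a_v\sees a_{s_k(v)}$ for all $v$ and $k$. So an independent set has weight at most $\eta+\lambda r=\eps$, and Theorem~\ref{thm:corr} gives the model.
\end{proof}

\begin{theorem}\label{thm:nexp}
Let $0<f<1$. Derivability in $\PJ(d,f,0)$ is $\NEXP$-hard. For every $m\ge2$ there is a satisfiable formula of length $m^{O(1)}$ all of whose $(d,f,0)$-models have at least $2^m-1$ worlds.
\end{theorem}

\begin{proof}
It is $\NEXP$-complete to decide whether a graph $G_0$, whose adjacency relation is given by a circuit, is 3-colourable~\cite{PY86}. Form a digraph $G_1$ from the vertices of $G_0$ and three new vertices $\langle u,v\rangle_1,\langle u,v\rangle_2,\langle u,v\rangle_3$ for each ordered pair $u,v$. Its arcs lead
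\begin{itemize}[topsep=0.3em,itemsep=0pt]
\item from $\langle u,v\rangle_1$ to $u$;
\item from $\langle u,v\rangle_2$ to $u$ and to $\langle u,v\rangle_1$;
\item from $\langle u,v\rangle_3$ to $\langle u,v\rangle_1$ and $\langle u,v\rangle_2$, and to $v$ if $uv$ is an edge of $G_0$.
\end{itemize}
The two triangles force $\langle u,v\rangle_3$ to have the colour of $u$. So $G_1$ is 3-colourable iff $G_0$ is. Let $N$ be the number of vertices of $G_1$.

Let $G$ have the vertices $(v,c)$, for $v$ in $G_1$ and $c\in\mathbb Z_3$. Its arcs lead from $(v,c)$ to $(v,c+1)$, and to $(v',c)$ whenever $G_1$ has an arc from $v$ to $v'$. The out-degrees lie between $1$ and $4$, so $G$ is a succinct digraph, computable in polynomial time. Put $r=(N-1)/(3N)$.

If $\kappa$ is a 3-colouring of $G_1$, then $\kappa(v)+c$ is a 3-colouring of $G$. Every distribution gives some colour class probability at least $1/3$, so none is $r$-spread. Suppose that $G_1$ is not 3-colourable. A set spanning no arc of $G$ contains at most one $(v,c)$ for each $v$. It cannot contain one for every $v$, since that would colour $G_1$. So the uniform distribution is $r$-spread. By Lemma~\ref{lem:graph}, $\lnot A_{G,r}$ is derivable iff $G_0$ is 3-colourable.

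For the second claim let $G$ be the directed cycle of odd length $L=2^m-1$, and let $r=(L-1)/(2L)$. The uniform distribution is $r$-spread. A distribution that misses a vertex has 2-colourable support, so it is not $r$-spread. Hence $A_{G,r}$ is satisfiable, and all $L$ names occur in each of its $(d,f,0)$-models.
\end{proof}

This completes the proof of parts (1) and (2) of Theorem~\ref{thm:main}.

\section{Undecidability}\label{sec:undec}

Now let $0<i<1$. We show that one formula can describe an infinite linear system.

\begin{definition}[Tree System]
A \emph{tree system} has a non-empty finite alphabet $\Sigma$, a finite index set $X$, and unknowns $z_{w,j}\in[0,1]$ for $w\in\Sigma^*$ and $j\in X$. It has finitely many \emph{rules}. A rule has a letter $\ell\in\Sigma$ and requires, for all $w$, that
\[
\xi_1+\dots+\xi_h\le\kappa .
\]
Here $\kappa\in\{0,\dots,h\}$, and each $\xi_k$ is one of $z_{w,j}$, $1-z_{w,j}$ (an \emph{old} summand) or $z_{w\ell,j}$, $1-z_{w\ell,j}$ (a \emph{new} summand), for some $j$.
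\end{definition}

Any non-strict rational linear inequality in the unknowns at $w$ and $w\ell$ that has a solution in the unit cube can be written as a rule. Clear the denominators, replace $-z$ by $(1-z)-1$, repeat summands, and lower $\kappa$ to $h$ if it is larger.

\begin{lemma}\label{lem:tree}
Let $0<i<1$. From a tree system $\mathcal S$ one can compute a formula $A_{\mathcal S}$, a rational $\rho>0$ and justification formulas $\zeta_{w,j}$ such that:
\begin{enumerate}[label=(\arabic*),topsep=0.3em,itemsep=0pt]
\item in every $(0,0,i)$-model of $A_{\mathcal S}$, the numbers $\mu[\zeta_{w,j}]/\rho$ solve $\mathcal S$;
\item every solution of $\mathcal S$ arises in this way from a $(1,1,i)$-model of $A_{\mathcal S}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each instance of introspection may fail with probability $\eps=1-i$. We spend a chosen part of this allowance on a fixed event. What remains is the right-hand side of a linear inequality.

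\smallskip\noindent\textbf{Construction:}
Let $m\ge1$ bound the number of summands in a rule, and put $\rho=\min(\eps,1-\eps)/(2m)$. Take atomic propositions $r_1^+,\dots,r_m^+,r_1^-,\dots,r_m^-$, called \emph{regions}. A \emph{slot} is a pair $(r,j)$ of a region and an index, marked old or new. A \emph{test} $T$ consists of a letter $\ell_T$, a set of slots with distinct regions, and a bound $\kappa_T$. We use the following tests.
\begin{itemize}[topsep=0.3em,itemsep=0pt]
\item Each rule gives a test with the same letter and bound. Its $k$-th summand gives a slot with the same index and mark. The region is $r_k^+$ for a summand $z$, and $r_k^-$ for a summand $1-z$.
\item For all $j,k,k'$ there is a test with the old slots $(r_k^+,j)$ and $(r_{k'}^-,j)$, the bound $1$, and an arbitrary letter.
\end{itemize}

Let $\sigma,\tau$ range over indices and tests, and put $\kappa_j=m$ for $j\in X$. For each $\sigma$ take an atomic proposition $q_\sigma$ and a variable $x_\sigma$. Take also atomic propositions $p_\ell$ for $\ell\in\Sigma\cup\{0\}$, where $0\notin\Sigma$. By Lemma~\ref{lem:int} there are variable-free terms $e,e'$ such that $e:(\beta\to(\alpha\to\beta))$ and $e':(\alpha\to\top)$ are valid for all $\alpha,\beta$. There is also a constant $c$ that justifies all instances of $(\mathsf J)$. Define
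\begin{gather*}
t_\sigma=e\cdot x_\sigma,\qquad Y_\sigma(\alpha)\ =\ {!t_\sigma}:t_\sigma:\alpha,\\
\clash(\sigma,\tau,\ell)\ =\ (c\cdot{!t_\sigma}\cdot{!t_\tau}):(t_\sigma\cdot t_\tau):p_\ell .
\end{gather*}
The following formulas are valid:
\begin{align}
Y_\sigma(\alpha)&\to(e'\cdot{!t_\sigma}):\top,\label{eq:one}\\
Y_\sigma(\gamma\to p_\ell)\land Y_\tau(\gamma)&\to\clash(\sigma,\tau,\ell).\label{eq:two}
\end{align}

The formula $A_{\mathcal S}$ says that each region has probability $\rho$, that each $q_\sigma$ has probability $\eps-\kappa_\sigma\rho$, and that the following hold with probability $1$:
\begin{enumerate}[label=(\roman*),topsep=0.3em,itemsep=0pt]
\item the regions exclude each other, and each $q_\sigma$ excludes every region;
\item $x_\sigma:p_\ell$, for all $\sigma$ and all $\ell\in\Sigma\cup\{0\}$;
\item $q_\sigma\to\lnot(e'\cdot{!t_\sigma}):\top$, for all $\sigma$;
\item $r\to\lnot\clash(T,j,\ell_T)$, for each old slot $(r,j)$ of a test $T$;
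\item $r\to\lnot\clash(j,T,\ell_T)$, for each new slot $(r,j)$ of a test $T$.
\end{enumerate}
Writing $\Lambda$ for the empty word, put
\[
\code{\Lambda}=p_0\to p_0,\qquad
\code{w\ell}=(\code w\to p_\ell)\to p_\ell,\qquad
\zeta_{w,j}=r_1^+\land Y_j(\code w).
\]

\smallskip\noindent\textbf{Proof of (1):}
Let $\alpha$ have the form $\gamma\to p_\ell$ with $\ell\in\Sigma\cup\{0\}$. By (ii), $t_\sigma:\alpha$ has probability $1$, so probable introspection gives $\mu[\lnot Y_\sigma(\alpha)]\le\eps$. By (iii) and \eqref{eq:one}, $Y_\sigma(\alpha)$ fails almost everywhere on $[q_\sigma]$. With (i) we get
\begin{equation}\label{eq:budget}
\sum_r\mu[r\land\lnot Y_\sigma(\alpha)]\le\kappa_\sigma\rho .
\end{equation}
Put $y_{w,j}(r)=\mu[r\land Y_j(\code w)]/\rho$, a number in $[0,1]$. There are $2m$ regions, so \eqref{eq:budget} for $\sigma=j$ gives
\begin{equation}\label{eq:lower}
\sum_r y_{w,j}(r)\ge m .
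\end{equation}

Let $T$ be a test with letter $\ell$, and let $\alpha=\code w\to p_\ell$, so that $\code{w\ell}=\alpha\to p_\ell$. For an old slot $(r,j)$, (iv) and \eqref{eq:two} show that $r\land Y_j(\code w)$ implies $\lnot Y_T(\alpha)$ almost everywhere. For a new slot, (v) and \eqref{eq:two} show the same for $r\land Y_j(\code{w\ell})$. The slots have distinct regions, so \eqref{eq:budget} for $\sigma=T$ gives
\begin{equation}\label{eq:test}
\sum_{(r,j)\text{ old}}y_{w,j}(r)+\sum_{(r,j)\text{ new}}y_{w\ell,j}(r)\le\kappa_T .
\end{equation}
In particular $y_{w,j}(r_k^+)+y_{w,j}(r_{k'}^-)\le1$ for all $k,k'$. By \eqref{eq:lower}, these $m^2$ left-hand sides add up to at least $m^2$, so each of them equals $1$. Hence, with $z_{w,j}=y_{w,j}(r_1^+)$, we have $y_{w,j}(r_k^+)=z_{w,j}$ and $y_{w,j}(r_k^-)=1-z_{w,j}$ for all $k$. Now \eqref{eq:test} says that every rule holds.

\smallskip\noindent\textbf{Proof of (2):}
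Let $(z_{w,j})$ be a solution. Take $W=[0,1)$ with the Borel sets and Lebesgue measure. Let the regions be true on disjoint intervals of length $\rho$ inside $[0,1-\eps)$. Let $q_\sigma$ be true on $[1-\eps+\kappa_\sigma\rho,1)$, and let all other atomic propositions be true everywhere. Let $I(r,j,w)$ be the initial part of the interval $[r]$ of length $\rho z_{w,j}$ if $r$ is some $r_k^+$, and of length $\rho(1-z_{w,j})$ otherwise.

Introspection must be probable for all formulas, including those that are not codes. So we attach two words to every formula. For $\ell\in\Sigma$ let
\[
\pre(\gamma\to p_\ell)=\word(\gamma),\qquad
\word(\gamma\to p_\ell)=\pre(\gamma)\,\ell,
\]
and let both words be empty for all other formulas. Then $\word(\code w)=w$. The sets on which introspection will be allowed to fail are
\begin{align*}
F_j(\alpha)&=[q_j]\cup\bigcup_r\big([r]\setminus I(r,j,\word(\alpha))\big),\\
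F_T(\alpha)&=[q_T]\cup\bigcup_{(r,j)\text{ old}}I(r,j,\pre(\alpha))\cup\bigcup_{(r,j)\text{ new}}I(r,j,\pre(\alpha)\,\ell_T),
\end{align*}
where the slots are those of $T$. The first set has measure $\eps$. The second has measure at most $\eps$, because the lengths of its intervals $I$ add up to at most $\kappa_T\rho$.

At a world $\omega$ define the evidence by recursion on terms. A constant gets the axioms that it justifies in $\CS$. Each $x_\sigma$ gets $\{p_\ell\mid\ell\in\Sigma\cup\{0\}\}$, and the other variables get nothing. The terms $u\cdot v$ and $u+v$ get the least sets that Definition~\ref{def:eval} allows. Finally,
\[
({!u})^{*_\omega}=
\begin{cases}
\{u:\alpha\mid\alpha\in u^{*_\omega},\ \omega\notin F_\sigma(\alpha)\}&\text{if }u=t_\sigma,\\
\{u:\alpha\mid\alpha\in u^{*_\omega}\}&\text{if $u$ is none of the }t_\sigma.
\end{cases}
\]
This is an evaluation. By induction on terms, every set $[u:\alpha]$ is Borel, and every formula justified at $\omega$ is true at $\omega$. So factivity and consistency hold everywhere. An instance of introspection can fail only for a term $t_\sigma$, and then only within $F_\sigma(\alpha)$. We have therefore built a $(1,1,i)$-model. In it $[\zeta_{w,j}]=I(r_1^+,j,w)$, which has measure $\rho z_{w,j}$.

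Conditions (i) and (ii) are clear. On $[q_\sigma]$ the term ${!t_\sigma}$ justifies nothing, which gives (iii). For (iv) and (v), suppose that $\sigma\ne\tau$ and that $\clash(\sigma,\tau,\ell)$ holds at $\omega$. Then there are $\alpha,\gamma$ with $\omega\notin F_\sigma(\alpha)\cup F_\tau(\gamma)$ such that $c$ justifies
\[
t_\sigma:\alpha\to(t_\tau:\gamma\to t_\sigma\cdot t_\tau:p_\ell).
\]
Whichever scheme this axiom belongs to, it is valid. Evaluate it in $\Cl_0(\{t_\sigma:\alpha,\ t_\tau:\gamma\})$. There the variables justify nothing, so $t_\sigma$ justifies only $\alpha$ and $t_\tau$ only $\gamma$. It follows that $\alpha=\gamma\to p_\ell$, and hence
\[
\omega\notin F_\sigma(\gamma\to p_\ell)\cup F_\tau(\gamma).
\]
For an old slot $(r,j)$ of $T$, take $(\sigma,\tau,\ell)=(T,j,\ell_T)$. The first set contains $I(r,j,\word(\gamma))$ and the second contains the rest of $[r]$. For a new slot, take $(\sigma,\tau,\ell)=(j,T,\ell_T)$. The second set contains $I(r,j,\pre(\gamma)\,\ell_T)$ and the first contains the rest of $[r]$. In both cases $\omega\notin[r]$, as required.
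\end{proof}

A \emph{probabilistic automaton} has a finite set $Q$ of states, a rational stochastic matrix $M_\ell$ for each letter $\ell$, a rational initial distribution $\pi$, and a vector $\varphi\in\{0,1\}^Q$ marking the accepting states. It accepts $w=\ell_1\cdots\ell_k$ with probability $\acc(w)=\pi M_{\ell_1}\cdots M_{\ell_k}\varphi$. A number $s$ is \emph{isolated} if $\inf_w|\acc(w)-s|>0$.

\begin{theorem}[Chadha, Sistla and Viswanathan~\cite{CSV13}]\label{thm:csv}
It is $\Sigma^0_2$-complete to decide, given a probabilistic automaton and a rational $s\in[0,1]$, whether $s$ is isolated.
\end{theorem}

\begin{theorem}\label{thm:undec}
Let $0<i<1$, and let $d,f$ be arbitrary. Derivability in $\PJ(d,f,i)$ is $\Pi^0_2$-complete, and some satisfiable formula has no finite $(d,f,i)$-model.
\end{theorem}

\begin{proof}
Both parts of Lemma~\ref{lem:tree} apply to $(d,f,i)$-models, since these include the $(1,1,i)$-models and are among the $(0,0,i)$-models.

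\smallskip\noindent\textbf{Lower Bound:}
Given an automaton and $s$, let $X=\{0\}\cup Q^2$, and let $\mathcal S$ express
\begin{gather*}
z_{w\ell,(a,b)}=\sum_{a',b'\in Q}z_{w,(a',b')}M_\ell(a',a)M_\ell(b',b),\qquad z_{w\ell,0}=z_{w,0},\\
z_{w,0}\le\sum_{a,b\in Q}(\varphi_a-s)(\varphi_b-s)\,z_{w,(a,b)} .
\end{gather*}
The zero vector satisfies these conditions, so they can be written as rules. If $z_{\Lambda,(a,b)}=\pi_a\pi_b$, then the numbers $z_{w,(a,b)}$ form the joint distribution of two independent runs on $w$. The last sum then equals $(\acc(w)-s)^2$. Hence, by Lemma~\ref{lem:tree},
\[
A_{\mathcal S}\land P_{>0}\,\zeta_{\Lambda,0}\land\bigwedge_{a,b\in Q}P_{=\rho\pi_a\pi_b}\,\zeta_{\Lambda,(a,b)}
\]
is satisfiable iff $s$ is isolated. By Theorem~\ref{thm:csv}, derivability is $\Pi^0_2$-hard.

\smallskip\noindent\textbf{Upper Bound:}
Countable sets of formulas of the form $P_{\ge s}\alpha$ enjoy compactness. Indeed, suppose that the first $N$ formulas of such a set have a model with measure $\mu_N$, for every $N$. Take all evaluations as worlds and the sets $[\alpha]$ as the algebra. Let $\mu[\alpha]$ be the limit of $\mu_N[\alpha]$ along a non-principal ultrafilter. This is a well-defined finitely additive measure, and it satisfies the whole set.

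Given a case of $A$ and a rational $\delta>0$, form a finite set $\Delta$ as follows. Keep each $P_{\ge s}\alpha$ that the case makes true. Replace each one that it makes false by $P_{\le s-\delta}\alpha$, discarding $\delta$ if $\delta>s$. Then $A$ is satisfiable iff $\Delta\cup\Gamma(d,f,i)$ has a model for some case and some $\delta$. By compactness, this set has a model iff all its finite subsets do. The latter question is decidable for each finite subset, by Theorem~\ref{thm:upper} for $\PJ(0,0,0)$. So satisfiability is in $\Sigma^0_2$.

\smallskip\noindent\textbf{Infinite Models:}
Let $\mathcal S$ express $z_{w\ell,j}=z_{w,j}/2$, for one letter and one index. Then $A_{\mathcal S}\land P_{=\rho}\zeta_{\Lambda,j}$ is satisfiable. In each of its $(d,f,i)$-models the measure takes all the values $\rho2^{-k}$, so there are infinitely many worlds.
\end{proof}

\section{Final Remarks and Conclusion}\label{sec:concl}

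Theorem~\ref{thm:undec} completes the proof of Theorem~\ref{thm:main}. The $\Pi^p_2$ bound of~\cite{Kok16} extends to every corner of the cube, and to the whole face on which introspection is certain. The probability of consistency never affects the complexity. Probable factivity without introspection makes derivability $\NEXP$-complete. Since $\NP\ne\NEXP$, no proof system for these logics whose proofs can be checked in polynomial time has proofs of polynomial length for all theorems. Probable introspection rules out effective finitary axiomatization altogether, even for an agent who is never wrong.

The $\NEXP$-completeness does not depend on justification terms. Consider non-iterated probabilities over the modal logic $\mathsf K$, with the scheme $P_{\ge f}(\Box\alpha\to\alpha)$ and $0<f<1$. Build atoms from the subformulas $\Box\beta$, and call an atom realizable if it is $\mathsf K$-satisfiable. The realizable atoms with $\sees$ form the usual filtration, in which each atom is true at itself. So Theorem~\ref{thm:corr}, without (C2), holds with $\Box\alpha$ in place of $t:\alpha$, and the second algorithm applies. In Lemma~\ref{lem:graph} write $\Box$ for $x:$. The model required there is the Kripke frame $G$ itself, together with a reflexive world and a $p_E$-world that sees only a $p_O$-world of probability $0$. Hence the consequences of the scheme form a $\NEXP$-complete set.

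The proof of Lemma~\ref{lem:tree}, in contrast, relies on the fact that a term records the shape of a derivation. It does not settle whether the modal scheme $P_{\ge i}(\Box\alpha\to\Box\Box\alpha)$ yields a decidable logic. We also leave open the classification of the cube for iterated probability operators.

\end{document}
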